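\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vr{\mathbf}
\def\mt{\mathbf}
\def\Normal{\mathcal{N}}
\def\Remp{R_{\mathrm{emp}}}
\def\tr{\operatorname{tr}}

\title{A Short Proof of the Achievable Rate\\ for the MIMO Individual Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lomnitz and Feder showed that, with Gaussian input and common randomness, a
fixed rate code approaches the empirical Gaussian mutual information of a real
MIMO channel for which no model is given. We give a short, self-contained proof
of their finite block length theorem. The pairwise error event is controlled by
the determinant of one small random matrix, whose density is a power of that
same determinant. Three linear substitutions and the inequalities
$\max(1,x)\le 1+x\le e^x$ then give the result, over the original range of
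parameters and with a redundancy no larger than the original one.
\end{abstract}

\section{Introduction}
In the \textit{individual channel} model \cite{LF_individual}, nothing is
assumed about how the output depends on the input. Performance is stated in
terms of the two sequences that actually occurred. Here the channel has $t$ real
inputs and $r$ real outputs and is used $n$ times, so the input is an
$n\times t$ matrix $\mt X$ and the output is an $n\times r$ matrix $\mt Y$. The
rate is fixed, there is no feedback, and the input must have a prescribed
distribution. The encoder and decoder share randomness. The error probability is
taken over this randomness, given the transmitted $\mt X$ and with $\mt Y$ held
fixed.

Lomnitz and Feder \cite{LF_MIMO} proved that with Gaussian input the rate
function
\begin{equation}\label{eq:Remp}
\Remp(\mt X,\mt Y)=\frac12\log
\frac{|\mt X^T\mt X|\cdot|\mt Y^T\mt Y|}{\left|[\mt X,\mt Y]^T[\mt X,\mt Y]\right|}
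\end{equation}
is asymptotically achievable, and they bounded the redundancy for every
$n\ge t+r$. They returned to second order MIMO rate functions in
\cite[Sec.~VIII-F]{LF_framework}. The substance of their theorem is a tail bound
on $\Remp$ for a random codeword. They obtain it by splitting \eqref{eq:Remp}
into Gram--Schmidt factors, proving that the factors are independent, and
estimating a chi-squared double integral for each. In statistics $e^{-2\Remp}$
is known as Wilks' lambda \cite{Wilks}, and the factors are the beta variables
of its classical representation \cite[Ch.~8]{Anderson}. That representation also
underlies the subspace decoding bound of \cite{YDKP}.

We prove the theorem by another route. We attach to the codeword an $r\times t$
matrix $\mt W$ whose density, for $\mt Y$ of full rank, is exactly proportional
to $e^{-n\Remp}$. The Chernoff bound is then a ratio of two values of a single
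integral. Neither value has to be computed, because crude estimates already give
the constant of \cite{LF_MIMO}.

The ingredients are classical. The law of $\mt W$ is the matrix $t$ distribution
\cite{Kshirsagar,Dickey}. Integrating a power of a determinant one column at a
time is Hua's method \cite{Hua}; see also \cite[App.~B]{FM}. Wilks already
obtained moments as ratios of normalizing constants. The closest idea in coding
is that of Elkayam and Feder \cite{EF}, who study error exponents of spherical
codebooks. They bound a pairwise error probability by a density times a volume,
using a bounded statistic and the Wishart law. Our contribution is to combine
these ingredients into a short proof of the full theorem. Everything we use is
proved below from basic linear algebra and calculus.

Section~\ref{sec:rate} records two properties of $\Remp$.
Section~\ref{sec:main} states the theorem and reduces it to a lemma,
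Section~\ref{sec:proof} proves the lemma, and Section~\ref{sec:comments}
contains comments.

Logarithms are natural, and $|\cdot|$ is the determinant. We write
$\mt X\sim\Normal^n(0,\Lambda_x)$ when the rows of $\mt X$ are independent
$\Normal(0,\Lambda_x)$ vectors. Matrix square roots are the positive definite
ones.

\section{Properties of the rate function}\label{sec:rate}
Formula \eqref{eq:Remp} is the mutual information of two jointly Gaussian
vectors whose covariances equal the empirical correlation matrices; the factors
$1/n$ cancel. As in \cite{LF_MIMO}, linearly dependent columns are first deleted
from $\mt X$ and from $\mt Y$, and $\Remp=0$ if either matrix is zero. If the
denominator still vanishes, then $\Remp=\infty$.

\begin{enumerate}
\item \textbf{Invariance:} $\Remp$ depends only on the column spaces of $\mt X$
and $\mt Y$, and does not change when both are multiplied on the left by the
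same orthogonal matrix.

\textit{Proof:} Changes of basis $\mt G_x,\mt G_y$ in the column spaces multiply
both numerator and denominator by $|\mt G_x|^2|\mt G_y|^2$. An orthogonal matrix
preserves inner products.

\item \textbf{Residual form:} Let $\mt X$ have rank $t$, and let the columns of
$\mt Y$ span the first $q$ coordinate directions. If $\mt X_0$ consists of the
last $n-q$ rows of $\mt X$, then
\begin{equation}\label{eq:residual}
e^{2\Remp(\mt X,\mt Y)}=|\mt X^T\mt X|\,/\,|\mt X_0^T\mt X_0|\ \ge 1 .
\end{equation}
\textit{Proof:} Delete dependent columns of $\mt Y$. Then clear the first $q$
rows of $\mt X$ by subtracting combinations of columns of $\mt Y$. The joint
Gram matrix keeps its determinant and becomes block diagonal, with blocks
$\mt X_0^T\mt X_0$ and $\mt Y^T\mt Y$. Finally,
$\mt X^T\mt X\succeq\mt X_0^T\mt X_0$.
\end{enumerate}

\section{The main result}\label{sec:main}
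For $\gamma<1-\frac{t+r-1}{n}$ define $\epsilon=(1-\gamma)n-t-r+1$, which is
positive, and
\begin{equation}\label{eq:K}
K=\left[\frac{(n/2)^{r/2}}{\Gamma(r/2)}
\left(\frac{2}{\epsilon}+\frac{2}{r}\right)\right]^{t}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge t+r$, let $\Lambda_x$ be a positive definite $t\times t$ matrix, and
fix a rate $R$. There is a random encoder-decoder pair of block length $n$ and
rate $R$, with input $\mt X\sim\Normal^n(0,\Lambda_x)$, that has the following
property. For every $P_e>0$, every $\gamma<1-\frac{t+r-1}{n}$, every message and
every pair $\mt X,\mt Y$, the error probability given $\mt X,\mt Y$ is at most
$P_e$ whenever
\begin{equation}\label{eq:cond}
R\le\gamma\,\Remp(\mt X,\mt Y)+\frac{\log P_e}{n}-\frac{\log K}{n}.
\end{equation}
In particular, for fixed $P_e>0$, $\gamma<1$ and $\delta>0$ and all large enough
$n$, it suffices that $R\le\gamma\,\Remp(\mt X,\mt Y)-\delta$.
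\end{theorem}

Theorem~1 of \cite{LF_MIMO} is this statement with $K$ replaced by
\[
C_L\, n^{t\lceil r/2\rceil}=\left[\frac{(n/2)^{\lceil r/2\rceil}}{\Gamma(r/2)}
\left(\frac{2}{\epsilon}+\frac{2}{r}\right)\right]^{t}.
\]
This equals $K$ for even $r$ and $(n/2)^{t/2}K$ for odd $r$. Since $n\ge2$,
Theorem~\ref{thm:main} contains the original theorem. We derive it from the
following tail bound.

\begin{lemma}\label{lem:tail}
Let $n\ge t+r$ and $\gamma<1-\frac{t+r-1}{n}$. Let $\mt Y$ be any fixed
$n\times r$ matrix, and let $\mt X\sim\Normal^n(0,\Lambda_x)$ with $\Lambda_x$
positive definite. Then $\Remp(\mt X,\mt Y)$ is almost surely finite, and for
every $T\ge0$
\begin{equation}\label{eq:tail}
\Pr\{\Remp(\mt X,\mt Y)\ge T\}\le K e^{-\gamma nT}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the code of \cite{LF_MIMO}. The common randomness is a list of
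$\lceil e^{nR}\rceil$ independent $\Normal^n(0,\Lambda_x)$ codewords, and the
decoder picks a codeword with the largest $\Remp$. Given the transmitted $\mt X$
and the output $\mt Y$, put $T=\Remp(\mt X,\mt Y)$. An error requires one of the
other codewords to have empirical rate at least $T$. If $T=\infty$, this has
probability zero. Otherwise, as there are at most $e^{nR}$ other codewords, the
probability is at most $Ke^{n(R-\gamma T)}$. Under \eqref{eq:cond} this is at
most $P_e$.

For fixed $\gamma<1$ we have $\epsilon\to\infty$ as $n\to\infty$. Hence $\gamma$
is eventually admissible and $K=O(n^{tr/2})$, so that
$\frac1n\log(K/P_e)\le\delta$ for large $n$.
\end{proof}

\section{Proof of Lemma 1}\label{sec:proof}
We take $\gamma\ge0$.\footnote{For $\gamma<0$ the bound \eqref{eq:tail} is
trivial, because $K\ge1$. Indeed $K^{1/t}\ge(n/2)^{r/2}/\Gamma(r/2+1)$, and
$\Gamma(r/2+1)$ is a product of $\lfloor r/2\rfloor$ factors not exceeding $n/2$
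and one factor, $\Gamma(1)$ or $\Gamma(3/2)$, not exceeding $1$.}

\textbf{The matrix $\mt W$.}
By Property~1 we may replace $\mt X$ by $\mt X\Lambda_x^{-1/2}$ and rotate both
matrices. So assume that $\mt X$ has independent $\Normal(0,1)$ entries and that
$\mt Y$ spans the first $q\le r$ coordinate directions. Let $\mt A$ be the first
$r$ rows of $\mt X$ and $\mt B$ the other $n-r\ge t$ rows. Then
$\mt B^T\mt B$ is almost surely invertible, and we put
\[
\mt W=\mt A(\mt B^T\mt B)^{-1/2},\qquad \mt M=\mt I+\mt W^T\mt W .
\]
Since $\mt X_0^T\mt X_0\succeq\mt B^T\mt B$, Property~2 gives
\begin{equation}\label{eq:RM}
e^{2\Remp(\mt X,\mt Y)}\le
\frac{|\mt B^T\mt B+\mt A^T\mt A|}{|\mt B^T\mt B|}=|\mt M|<\infty ,
\end{equation}
with equality in the first step when $q=r$.

\textbf{Its density.}
For fixed $\mt B$, the substitution $\mt A=\mt W(\mt B^T\mt B)^{1/2}$ acts on
each of the $r$ rows separately, so $d\mt A=|\mt B^T\mt B|^{r/2}\,d\mt W$. It
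turns the sum of squared entries of $\mt X$ into $\tr(\mt B\mt M\mt B^T)$. The
density of $\mt W$ is therefore proportional to
\begin{multline*}
\int|\mt B^T\mt B|^{r/2}\,e^{-\frac12\tr(\mt B\mt M\mt B^T)}\,d\mt B\\
=|\mt M|^{-n/2}\int|\mt C^T\mt C|^{r/2}\,e^{-\frac12\tr(\mt C\mt C^T)}\,d\mt C .
\end{multline*}
Here we substituted $\mt C=\mt B\mt M^{1/2}$, for which
$|\mt B^T\mt B|=|\mt C^T\mt C|/|\mt M|$ and
$d\mt B=|\mt M|^{-(n-r)/2}d\mt C$. The last integral does not depend on $\mt W$.
Thus the density is $|\mt M|^{-n/2}/J_t(n)$, where
\[
J_t(p)=\int_{\mathbb R^{r\times t}}|\mt I+\mt W^T\mt W|^{-p/2}\,d\mt W .
\]
By \eqref{eq:RM} and Markov's inequality applied to $|\mt M|^{\gamma n/2}$,
\begin{equation}\label{eq:ratio}
\Pr\{\Remp(\mt X,\mt Y)\ge T\}\le
e^{-\gamma nT}\,\frac{J_t(n-\gamma n)}{J_t(n)} .
\end{equation}

\textbf{Bounding the ratio.}
Recall that $|\mt I+\mt W^T\mt W|=|\mt I+\mt W\mt W^T|$. Separate the last
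column, $\mt W=[\mt U,\vr w]$, and substitute $\vr w=\mt N^{1/2}\vr v$ with
$\mt N=\mt I+\mt U\mt U^T$. Then $d\vr w=|\mt N|^{1/2}d\vr v$ and
\[
|\mt I+\mt W\mt W^T|=|\mt N+\vr w\vr w^T|=|\mt N|\,(1+\|\vr v\|^2).
\]
The integrand is positive, so we may integrate in any order, and
$J_t(p)=J_{t-1}(p-1)\,J_1(p)$. Hence
\begin{equation}\label{eq:product}
J_t(p)=J_1(p)\,J_1(p-1)\cdots J_1(p-t+1).
\end{equation}
The function $J_1(p)=\int_{\mathbb R^r}(1+\|\vr v\|^2)^{-p/2}d\vr v$ is
nonincreasing, and $n-\gamma n-t+1=r+\epsilon$. So the ratio in
\eqref{eq:ratio} is at most $[J_1(r+\epsilon)/J_1(n)]^t$.

Let $V_r=\pi^{r/2}/\Gamma(r/2+1)$ be the volume of the unit ball of
$\mathbb R^r$. From $\max(1,x)\le1+x\le e^x$ we get
\begin{align*}
J_1(r+\epsilon)&\le\int\min\left(1,\|\vr v\|^{-r-\epsilon}\right)d\vr v
=V_r\left(1+\frac r\epsilon\right),\\
J_1(n)&\ge\int e^{-n\|\vr v\|^2/2}\,d\vr v=\left(\frac{2\pi}{n}\right)^{r/2}.
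\end{align*}
The quotient of the two right-hand sides is exactly $K^{1/t}$, which proves
\eqref{eq:tail}.\hfill$\Box$

\section{Comments and extensions}\label{sec:comments}
\textbf{Comparison with the earlier proofs:}
The code and the use of a Chernoff bound come from \cite{LF_MIMO}. The rest of
that proof has these stages: three QR decompositions, an independence argument
in a basis that depends on the earlier columns, an induction on conditional
expectations, a chi-squared double integral with a nonlinear change of
variables, and an estimate for a ratio of gamma functions. Quoting Wilks'
product of beta variables shortens it, but moves the first stages into the
quoted theorem and leaves the beta moments and gamma ratios to be estimated.

In Section~\ref{sec:proof} the coordinates are fixed once, and the only
probability law is the Gaussian one we start from. What remains of the work on
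individual columns is the deterministic identity \eqref{eq:product}. No
normalizing constant is evaluated, and $\Gamma$ enters only through the volume
of a ball.

\textbf{The range of $\gamma$:}
The integral $J_1(p)$ is finite exactly when $p>r$. By \eqref{eq:product},
$J_t(n-\gamma n)$ is finite exactly when $\epsilon>0$. For $\mt Y$ of full rank
we have $E\,e^{\gamma n\Remp}=J_t(n-\gamma n)/J_t(n)$. The range in
Lemma~\ref{lem:tail} is therefore the whole range in which this moment exists.

\textbf{Complex signals:}
For circularly symmetric Gaussian input, use conjugate transposes and drop the
factor $\frac12$ in \eqref{eq:Remp}. Each of the three Jacobians is squared, so
the density of $\mt W$ is proportional to $|\mt M|^{-n}$. If $J_t(p)$ is defined
with the exponent $-p$, then \eqref{eq:ratio} and \eqref{eq:product} are
unchanged. The last two estimates become
$J_1(r+\epsilon)\le\frac{\pi^r}{r!}(1+r/\epsilon)$ and $J_1(n)\ge(\pi/n)^r$.
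Lemma~\ref{lem:tail} and Theorem~\ref{thm:main} thus hold for the same $n$ and
$\gamma$, with $K=[n^r(1+r/\epsilon)/r!]^t$.

\textbf{Removing the empirical means:}
Centering the columns projects them onto the hyperplane orthogonal to the
all-ones vector. In an orthonormal basis of that hyperplane a codeword has the
law $\Normal^{n-1}(0,\Lambda_x)$. So for $n>t+r$, Lemma~\ref{lem:tail} applies
to the rate function built from empirical covariances, with $n-1$ in place of
$n$.

\begin{thebibliography}{11}
\bibitem{LF_individual}
Y.~Lomnitz and M.~Feder, ``Communication over individual channels,''
arXiv:0901.1473, 2009.

\bibitem{LF_MIMO}
Y.~Lomnitz and M.~Feder, ``An achievable rate for the MIMO individual
channel,'' arXiv:1004.1955, 2010.

\bibitem{LF_framework}
Y.~Lomnitz and M.~Feder, ``Communication over individual channels -- a general
framework,'' arXiv:1203.1406, 2012.

\bibitem{Wilks}
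S.~S.~Wilks, ``Certain generalizations in the analysis of variance,''
\emph{Biometrika}, vol.~24, pp.~471--494, 1932.

\bibitem{Anderson}
T.~W.~Anderson, \emph{An Introduction to Multivariate Statistical Analysis},
3rd~ed. Wiley, 2003.

\bibitem{YDKP}
W.~Yang, G.~Durisi, T.~Koch, and Y.~Polyanskiy, ``Quasi-static multiple-antenna
fading channels at finite blocklength,'' arXiv:1311.2012, 2013.

\bibitem{Kshirsagar}
A.~M.~Kshirsagar, ``Some extensions of the multivariate $t$-distribution and
the multivariate generalization of the distribution of the regression
coefficient,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~57, pp.~80--85, 1961.

\bibitem{Dickey}
J.~M.~Dickey, ``Matricvariate generalizations of the multivariate $t$
distribution and the inverted multivariate $t$ distribution,''
\emph{Ann. Math. Statist.}, vol.~38, pp.~511--518, 1967.

\bibitem{Hua}
L.~K.~Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in
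the Classical Domains}. Amer. Math. Soc., 1963.

\bibitem{FM}
P.~J.~Forrester and A.~Mays, ``Pfaffian point process for the Gaussian real
generalised eigenvalue problem,'' arXiv:0910.2531, 2009.

\bibitem{EF}
N.~Elkayam and M.~Feder, ``Universal decoding for Gaussian MIMO--ISI: Spherical
ensembles and symmetric neighborhoods,'' arXiv:2611.09383, 2026.
\end{thebibliography}

\end{document}
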